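# The Price of Avoiding Greedy Actions in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programming (ALP) fits the value function of a Markov decision process with $K$ basis functions, and its policy depends on the state-relevance weights. If the weights equal the occupancy measure of the resulting greedy policy, that policy loses at most $2\varepsilon/(1-\alpha)^2$, where $\varepsilon$ is the approximation error and $\alpha$ the discount factor. A recent dual-based method selects the weights without computing greedy actions. We ask how much of the guarantee any such method can retain, and we answer this question for every basis. Up to absolute constants and a polynomial change in the number of solves, the bound is inflated by a one-sided norming constant of the basis. A simple algorithm attains this factor without dual solutions or simulation, and no method that uses them does better. With polynomially many solves, the factor is $\Theta(\sqrt K)$ for the worst basis. For polynomials of degree $d$ in $n$ variables and $Q$ solves, it is $\Theta((n/\log Q)^{\lfloor d/2\rfloor})$. Finally, if the policy must come from one ALP with a unique solution, fixed weights achieve factor $K$, while even weights chosen in hindsight cannot guarantee less than $K-1$.

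## 1. Introduction

Markov decision processes (MDPs) in queueing, scheduling, and inventory control are usually too large to solve exactly. Approximate linear programming (ALP) restricts the value function to the span of $K$ basis functions and maximizes a weighted sum of its values subject to the Bellman inequalities (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). The controller then acts greedily with respect to the solution.

The weights in this sum, called *state-relevance weights*, can change the policy considerably. Suppose that they equal the discounted occupancy measure of the greedy policy they induce. The bounds of de Farias and Van Roy (2003) then give a loss of at most $2\varepsilon/(1-\alpha)^2$, where $\varepsilon$ is the max-norm distance from the optimal value function to the span. Le Tallec and Weber (2004) and de Farias and Weber (2008) search for such weights by repeatedly simulating greedy or smoothed greedy policies, which is expensive when there are many actions.

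Li et al. (2026) avoid this expense. Their Dual Iterative Algorithm (DIA) builds a policy from the dual ALP solution and matches the weights to its occupancy. They prove convergence under sufficient smoothing and give an a posteriori certificate. Their approach raises a question that, to our knowledge, has not been studied: *what policy quality can be guaranteed if greedy actions are never computed while the weights are selected?*

Several lines of work are relevant. Beuchat et al. (2016, 2019) combine ALP solutions for different weights, including point masses, through a pointwise maximum. Pakiman et al. (2025) adapt the weights implicitly with guiding constraints. Building on Lakshminarayanan et al. (2018), Shariff and Szepesvári (2020) obtain loss $O(\varepsilon/(1-\alpha)^2)$ when all feature vectors lie in the convex hull of those of a few core states. They solve a new program at every visited state. Their programs have few constraints, whereas we treat the ALP as solvable, as Li et al. do.

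The closest mathematical precedent is Lattimore et al. (2020), who build on Du et al. (2020). They show that estimating a nearly linear function from a few of its values amplifies the error by roughly $\sqrt K$. For a given basis, they describe the amplification by a two-sided norming constant. That basis-dependent lower bound concerns estimation only, and they note that they have no counterpart for decisions. Their planning result assumes that the basis approximates the action values of all policies.

*Contributions.* We study *greedy-free* methods. Such a method knows all transition probabilities, may solve the primal and dual ALP for adaptively chosen weights, and may read individual costs. Let $R_Q$ be the smallest factor for which a method with $Q$ queries can guarantee loss $R_Q\cdot 2\alpha\varepsilon/(1-\alpha)^2$. Let $\Lambda_m$ be the smallest factor by which some $m$ points control the maximum of every *nonnegative* function in the span. For every basis and every discount factor, we prove
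$$
R_{\lceil 9m\ln m\rceil}\le 3\Lambda_m,
\qquad
R_Q\ge \tfrac17\,\Lambda_{\lceil 72K^2Q\log_2(117KQ)\rceil}.
\tag{1}
$$
The upper bound needs no fixed point, core set, or distribution-mismatch coefficient. The lower bound concerns the loss of the policy and holds for randomized methods.

We then evaluate these quantities. For polynomial budgets the worst-case factor is $\Theta(\sqrt K)$, with no logarithmic gap, and a constant factor requires $e^{\Omega(K)}$ queries. For polynomial bases we find the exact order, which for odd degrees is smaller than the two-sided constant. We also show that rules ending in a single ALP solve have worst-case factor of order $K$ at best. For DIA with a uniform target policy, the factor is unbounded already when $K=2$.

Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 proves (1) and analyzes single solves. Section 5 evaluates the bounds for specific bases, and Section 6 concludes.

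## 2. Problem Description

Consider a finite MDP with states $x\in\mathcal S$, actions $a\in\mathcal A(x)$, costs $g(x,a)$, transition probabilities $P(\cdot\mid x,a)$, and initial distribution $\nu$. The discount factor $\alpha\in(0,1)$ is fixed. We write $J^u$ for the value function of a policy $u$, $J^*$ for the optimal value function, and $PJ(x,a)=\sum_{x'}P(x'\mid x,a)J(x')$. The *loss* of $u$ is $\nu^\top(J^u-J^*)$. A policy is *greedy* for $J$ if it minimizes $g(x,a)+\alpha PJ(x,a)$ at each state.

To state results for a given basis, we separate the basis from the MDP. A *basis* is a matrix $\Phi$ with $K\ge2$ independent columns, whose rows are indexed by a finite set $\mathcal Y$ of *types*. Its column space $V$ is a space of functions on $\mathcal Y$, and we assume that it contains the constants. Let $V_+$ be the set of nonnegative functions in $V$.

An *instance over* $\Phi$ is an MDP together with a surjection $\sigma:\mathcal S\to\mathcal Y$. A function on types is evaluated at states through $\sigma$. Several states may share a type, as happens whenever the basis ignores part of the state. For a probability vector $c$ on $\mathcal S$, the ALP is
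$$
\max_{J\in V}\ c^\top J
\quad\text{s.t.}\quad
J(x)\le g(x,a)+\alpha PJ(x,a),\quad\forall x\in\mathcal S,\ a\in\mathcal A(x).
\tag{pALP}
$$
Its dual has one variable $\lambda(x,a)\ge0$ per constraint. Only the total weight of each type affects the objective, so we also place weights directly on types. Define
$$
\varepsilon=\min_{J\in V}\|J^*-J\|_\infty,\qquad \delta=\frac{2\varepsilon}{1-\alpha}.
$$

*Greedy-Free Methods.* A greedy-free method is given the entire instance except for the costs. It may randomize and compute without restriction, and it has two kinds of queries.

- A *solve* submits weights $c$. It returns a basic optimal solution of (pALP) and the minimum-norm optimal dual solution.
- A *lookup* submits a pair $(x,a)$ and returns $g(x,a)$.

The method outputs any function $\widehat J:\mathcal Y\to\mathbb R$, and a greedy policy $u$ for $\widehat J$ is deployed. The output need not belong to $V$, so pointwise maxima of ALP solutions are allowed.

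Occupancy measures cost no queries. Hence DIA is greedy-free, with one solve per iteration, whenever its target policy is chosen without reference to the costs. In contrast, one greedy-action calculation at $x$ can require $|\mathcal A(x)|$ lookups.

A method has *factor* $R$ if
$$
\mathbb E\big[\nu^\top(J^u-J^*)\big]\le R\,\frac{\alpha\delta}{1-\alpha}=R\,\frac{2\alpha\varepsilon}{(1-\alpha)^2}
$$
on every instance over $\Phi$, however ties are broken among basic optimal solutions and among greedy actions. Let $R_Q=R_Q(\Phi,\alpha)$ be the infimum of the factors of methods that make at most $Q$ queries. On this scale, the guarantee for self-consistent weights is $1/\alpha$, whatever the basis.

We use the following standard facts, which go back to de Farias and Van Roy (2003) and Singh and Yee (1994).

**Lemma 1 (Basic Bounds).** *There is $U\in V$ such that $U-\delta$ is feasible for (pALP) and $U-J\in V_+$ for every feasible $J$. Consequently, $c^\top(U-J)\le\delta$ when $J$ is optimal for $c$. If $u$ is greedy for a feasible $J$, then*
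$$
\|J^u-J^*\|_\infty\le\frac{\alpha}{1-\alpha}\max_{\mathcal Y}\,(U-J).
$$

*Proof of Lemma 1.* Choose $U\in V$ with $J^*\le U\le J^*+2\varepsilon$. Every feasible $J$ satisfies $J\le J^*\le U$, by monotonicity of the Bellman operator. Moreover,
$$
g+\alpha P(U-\delta)\ge J^*-\alpha\delta\ge U-2\varepsilon-\alpha\delta=U-\delta.
$$
Define the *gap* of an action by $G(x,a)=g(x,a)+\alpha PJ^*(x,a)-J^*(x)\ge0$. Every policy satisfies
$$
J^u(x)-J^*(x)=\mathbb E_u\Big[\sum_{t\ge0}\alpha^tG(X_t,A_t)\,\Big|\,X_0=x\Big].
\tag{2}
$$
Let $e=J^*-J$, so that $0\le e\le U-J$. Comparing the greedy action with an optimal action $a^*$ gives
$$
G(x,u(x))\le\alpha Pe(x,u(x))-\alpha Pe(x,a^*)\le\alpha\max(U-J).
$$
Substitution in (2) completes the proof. ∎

## 3. Anchor-Based Selection of State-Relevance Weights

Lemma 1 reduces the task to controlling the maximum of the nonnegative function $U-J$. We do so on a small set of types, which we call *anchors*.

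*Anchor Selection.* For a nonempty $\mathcal Z\subseteq\mathcal Y$, define the *one-sided norming constants*
$$
\Lambda(\mathcal Z)=\sup_{f\in V_+\setminus\{0\}}\frac{\max_{\mathcal Y}f}{\max_{\mathcal Z}f},
\qquad
\Lambda_m=\min_{|\mathcal Z|\le m}\Lambda(\mathcal Z).
$$
These depend only on the basis, so the same anchors serve every MDP. If all rows of $\Phi$ lie in the convex hull of the anchor rows, then $\Lambda(\mathcal Z)=1$.

*Weight-Update Rule.* We first compute, for each anchor, the largest value that a feasible function can take there. We then move weight toward anchors at which the ALP solution falls short of this value, and finally average the solutions. The step size follows the packing scheme of Garg and Könemann (2007) and requires no knowledge of $\varepsilon$.

**Algorithm 1 (Anchor-Based Weight Selection).** The input is an integer $m\ge2$ and an anchor set with $|\mathcal Z|\le m$.

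1. For each $z\in\mathcal Z$, solve (pALP) with all weight on $z$. Let $h(z)$ be the optimal value, and set $\ell(z)=0$.
2. For $i=1,\dots,m\lceil6\ln m\rceil$:
   - Solve (pALP) with weights $c_i(z)\propto2^{\ell(z)}$ on $\mathcal Z$, obtaining $J_i$.
   - Set $d_i=h-J_i$ on $\mathcal Z$. If $d_i\equiv0$, return $J_i$.
   - Set $\eta_i=1/\max_{\mathcal Z}d_i$ and $\ell\leftarrow\ell+\eta_id_i$.
3. Return $\widehat J=\sum_i\eta_iJ_i\big/\sum_i\eta_i$.

## 4. Performance and Optimality Analysis

Section 4.1 bounds the loss of Algorithm 1, and Section 4.2 proves the matching lower bound. Section 4.3 shows that combining several solutions is necessary.

### 4.1. Performance

**Theorem 1 (Anchor Guarantee).** *Algorithm 1 makes at most $9m\ln m$ solves and returns a feasible function. If $\Lambda(\mathcal Z)<\infty$, every greedy policy $u$ for this function satisfies*
$$
\|J^u-J^*\|_\infty\le3\Lambda(\mathcal Z)\,\frac{\alpha\delta}{1-\alpha}.
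$$

*Proof of Theorem 1.* The number of solves is at most $m(2+6\ln m)\le9m\ln m$. The output is feasible by convexity. By Lemma 1, $U-\delta\le h\le U$ on $\mathcal Z$. The definition of $h$ gives $d_i\ge0$, and
$$
c_i^\top d_i\le c_i^\top(U-J_i)\le\delta.
$$

We claim that the output satisfies $h-\widehat J\le2\delta$ on $\mathcal Z$. This is immediate after an early return. Otherwise, consider $\Psi=\sum_z2^{\ell(z)}$. Since $2^s\le1+s$ on $[0,1]$, iteration $i$ multiplies $\Psi$ by at most $1+\eta_ic_i^\top d_i\le e^{\eta_i\delta}$. At termination, therefore,
$$
(\ln2)\max_{\mathcal Z}\ell\le\ln m+\delta\sum_i\eta_i.
$$
Each iteration increases some coordinate of $\ell$ by one, so $\max\ell\ge6\ln m$. Because $\ln2-1/6>1/2$, we obtain $\max\ell\le2\delta\sum_i\eta_i$. The claim follows from $h-\widehat J=\ell/\sum_i\eta_i$.

Thus $U-\widehat J\in V_+$ is at most $3\delta$ on $\mathcal Z$, and hence at most $3\Lambda(\mathcal Z)\delta$ everywhere. Lemma 1 gives the result. ∎

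**Remark 1 (A Single Additional Program).** If constraints may be added to (pALP), Steps 2 and 3 can be replaced by one linear program: minimize $s$ over feasible $J$ with $J\ge h-s$ on $\mathcal Z$. These constraints resemble those of Pakiman et al. (2025). Since $(U-\delta,\delta)$ is feasible, the factor improves to $2\Lambda(\mathcal Z)$. With core states as anchors, a single value function therefore has loss at most $4\alpha\varepsilon/(1-\alpha)^2$. □

### 4.2. Optimality

The lower bound rests on the sparsity of dual solutions. A nondegenerate solution is certified by only $K$ constraints, so $Q$ solves cannot detect a change in the value function that is small at the corresponding $KQ$ types. The next two lemmas produce nonnegative functions that have a high peak but are rarely large at any given type. They combine nets with duality, as is familiar from geometric hitting sets (Brönnimann and Goodrich 1995).

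For $p\in(0,1)$, let $m(p)=\lceil(8K/p)\log_2(13/p)\rceil$. For $t>1$, let $\mathcal F_t=\{f\in V_+:\max f=t\}$.

**Lemma 2 (Sampled Anchors).** *Suppose that a distribution $\rho$ on $\mathcal Y$ satisfies $\rho\{f>1\}>p$ for all $f\in\mathcal F_t$. Then, with probability at least $1/2$, a set $\mathcal Z$ of $m(p)$ independent draws from $\rho$ has $\Lambda(\mathcal Z)\le t$.*

*Proof of Lemma 2.* The positivity sets of a $K$-dimensional function space have VC dimension $K$ (Dudley 1978). They include the sets $\{f>1\}$ because $V$ contains the constants. For a class of VC dimension $K$, the net theorem of Blumer et al. (1989) states that $m(p)$ draws meet every member of mass greater than $p$ with probability at least $1/2$. On this event, $\max_{\mathcal Z}f>1$ for all $f\in\mathcal F_t$. Scaling gives $\Lambda(\mathcal Z)\le t$. ∎

**Lemma 3 (Hidden Peaks).** *If $1<t<\Lambda_{m(p)}$, there is a finitely supported distribution $\omega$ on $\mathcal F_t$ such that*
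$$
\omega\{f:f(y)>1\}\le p,\qquad\forall y\in\mathcal Y.
\tag{3}
$$

*Proof of Lemma 3.* Consider the finite zero-sum game in which the maximizer chooses a type and the minimizer chooses a set $\{f>1\}$ with $f\in\mathcal F_t$. The payoff is one if the type belongs to the set and zero otherwise. By Lemma 2, the value is at most $p$. An optimal mixed strategy of the minimizer gives $\omega$. ∎

We next turn hidden peaks into policy loss. For each $f\in V_+$, fix a maximizer $y_f$.

**Lemma 4 (Indistinguishable Instances).** *Let $\omega$ be a finitely supported distribution on $V_+$ that satisfies (3) for some $p\ge0$. Draw $f,f'$ independently from $\omega$, and put $y=y_{f'}$. Suppose that $\beta,\gamma>0$ satisfy*
$$
\Pr\big[J(y_f)\le J(y)\ \text{ and }\ f(y_f)-f(y)\ge\gamma\big]\ge\beta
\tag{4}
$$
*for every function $J:\mathcal Y\to\mathbb R$. Then $R_Q\ge(\beta-KQp)\gamma$.*

*Proof of Lemma 4.* Fix an integer $N\ge1$ and a number $\kappa>0$ such that $\theta:=(1-\alpha)\kappa/2<\alpha\gamma$.

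*Dynamics.* For each type $y$ there are a *sink* and a *probe* of type $y$. For each pair of types there is a state $(y,z)$ of type $z$. Transitions are deterministic:

- A probe has one action, which leads to the sink of its type.
- A sink returns to itself.
- At $(y,z)$, the action *stop* leads to the sink of type $y$. For each $z'\in\mathcal Y$, the action *go*$(z')$ leads to $(y,z')$.

Every action outside the probes is present in $N$ copies, labeled $1,\dots,N$. The initial state is $(y,y)$, where $y$ is distributed as $y_{f'}$. These data are common to all instances below.

*Reference costs.* Choose $b:\mathcal Y\to\mathbb R$ such that no member of $V$ agrees with $b$ at $K+1$ types. This excludes only finitely many proper subspaces. The polyhedron $\mathcal B=\{J\in V:J\le b\}$ is nonempty and contains no line. Each of its vertices has exactly $K$ active constraints, and they are linearly independent. Scale $b$ so that $b$ and all vertices have max-norm less than $\theta/2$.

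Let $\bar w$ be the largest value of $f+\kappa$ over all types and all $f$ in the support of $\omega$, and set $M=2\bar w/(1-\alpha)$. In the *reference instance*, the probe of type $y$ costs $(1-\alpha)b(y)$ and all other actions cost $M$.

*Planted costs.* For $f$ in the support of $\omega$ and a label $j$, define instance $(f,j)$ as follows. Put
$$
w=f+\kappa,\qquad D(y)=\big[\alpha\big(f(y_f)-f(y)\big)-\theta\big]^+.
$$
The probe of type $y$ costs $(1-\alpha)\big[b(y)+(f(y)-1)^+\big]$. The copies with label $j$ of the following actions are *open*, and each is assigned a number $G$.

| State | Open action | $G$ |
|---|---|---|
| sink | return to itself | $0$ |
| $(y,z)$ with $z\notin\{y,y_f\}$ | go$(z)$ | $0$ |
| $(y,z)$ with $z\in\{y,y_f\}$ | stop | $0$ |
| $(y,z)$ with $z\in\{y,y_f\}$ | go$(y_f)$ | $D(y)$ |

An open action leading from type $z$ to type $z'$ costs $w(z)-\alpha w(z')+G$. All remaining actions cost $M$.

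*Values.* No transition enters a probe. On the other states, $w$ solves the Bellman equations, so $J^*=w$ there. The numbers $G$ are thus the gaps of the open actions. Every remaining action at these states has gap at least $M-\bar w\ge\bar w/(1-\alpha)$. At the probe of type $y$,
$$
w(y)-J^*=(1-\alpha)\big[\min\{f(y),1\}+\kappa-b(y)\big]\in\big[0,(1-\alpha)(1+2\kappa)\big].
$$
Since $V$ contains $w$ and the constants, instance $(f,j)$ has
$$
\delta\le1+2\kappa.
\tag{5}
$$

Every action outside the probes costs at least $\theta$. Indeed, $M\ge\theta$, and the actions in the first three rows of the table cost at least $(1-\alpha)\kappa=2\theta$. At a state in the last row,
$$
\text{cost of go}(y_f)\ \ge\ w(z)-\alpha w(y)-\theta=(\text{cost of stop})-\theta,
\tag{6}
$$
with equality when $D(y)>0$.

*Answers to solves.* For each $c$, fix a vertex $J_c$ that maximizes $c^\top J$ over $\mathcal B$. Let $B_c$ be its $K$ active types. Because $\|J_c\|_\infty<\theta/2$, this function satisfies every non-probe constraint strictly in all of our instances. The probe constraints are $J\le b$ in the reference instance and $J\le b+(f-1)^+$ in instance $(f,j)$.

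Suppose that $f\le1$ on $B_c$. Then $J_c$ is feasible in both instances, and in both its active constraints are exactly the probes in $B_c$. The multipliers that certify its optimality over $\mathcal B$ therefore certify it in both instances. By complementary slackness and linear independence, they give the only optimal dual solution. We let the solver return the basic solution $J_c$ in the reference instance, and also in instance $(f,j)$ whenever $f\le1$ on $B_c$.

*Coupling.* Fix a method with at most $Q$ queries, fix its random choices, and run it on the reference instance. Let $\widehat J$ be its output. Let $Y$ consist of the sets $B_c$ of its solves and the types of the probes that it looks up, so that $|Y|\le KQ$. Let $I$ be the set of labels that it looks up, so that $|I|\le Q$.

If $f\le1$ on $Y$ and $j\notin I$, induction over the queries shows that the run on instance $(f,j)$ is identical. Now draw $f\sim\omega$, a uniform label $j$, and the initial state $(y,y)$, all independently. By (3) and (4), with probability at least $\beta-KQp-Q/N$, the method outputs $\widehat J$ on instance $(f,j)$ and
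$$
\widehat J(y_f)\le\widehat J(y),\qquad D(y)\ge\alpha\gamma-\theta>0.
$$

*Loss.* On this event, (6) holds with equality. At both $(y,y)$ and $(y,y_f)$, a greedy policy for $\widehat J$ therefore strictly prefers the open action go$(y_f)$ to the open action stop. It pays gap $D(y)$ in every period, either forever or until it takes an action whose gap is at least $\bar w/(1-\alpha)\ge D(y)/(1-\alpha)$. In both cases, (2) shows that it loses at least $D(y)/(1-\alpha)$ from $(y,y)$.

Suppose that the method has factor $R$. Averaging over its random choices and over $(f,j)$, and using (5), gives
$$
R\,\alpha(1+2\kappa)\ge(\beta-KQp-Q/N)(\alpha\gamma-\theta).
$$
Let $N\to\infty$ and $\kappa\to0$. ∎

**Theorem 2 (Lower Bound for Every Basis).** *Let $Q\ge1$ and $m_Q=\lceil72K^2Q\log_2(117KQ)\rceil$. For every basis and every $\alpha\in(0,1)$,*
$$
R_Q\ge\max\Big\{\frac14,\ \frac{\Lambda_{m_Q}-1}{3}\Big\}\ge\frac{\Lambda_{m_Q}}7.
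$$

*Proof of Theorem 2.* Take $p=1/(9KQ)$, so that $m(p)=m_Q$. For $1<t<\Lambda_{m_Q}$, let $\omega$ be given by Lemma 3. The types $y_f$ and $y$ are independent and identically distributed, so $J(y_f)\le J(y)$ with probability at least $1/2$. Since $y$ is independent of $f$, (3) gives $\Pr[f(y)>1]\le p$. Hence (4) holds with $\beta=1/2-p$ and $\gamma=t-1$. Because $p\le1/18$, Lemma 4 yields $R_Q\ge(t-1)/3$. Let $t$ increase to $\Lambda_{m_Q}$.

Next, choose $f_0\in V$ with minimum $0$ and maximum $1$, and let $\omega$ be uniform on $\{f_0,1-f_0\}$. Then (3) holds with $p=0$. At least one of the two outcomes with $f\ne f'$ satisfies $J(y_f)\le J(y)$, so (4) holds with $\beta=1/4$ and $\gamma=1$. Thus $R_Q\ge1/4$.

The last inequality follows by averaging the two bounds with weights $4/7$ and $3/7$. ∎

Theorems 1 and 2 prove (1). Algorithm 1 never reads a dual solution or a transition probability. Such information can therefore improve the worst-case guarantee only by a constant factor and a polynomial saving in queries.

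### 4.3. Policies from a Single Solve

Occupancy-based methods end with one weight vector and deploy its ALP solution. The next result shows that, in the worst case, no rule of this form improves appreciably on weights fixed in advance.

**Theorem 3 (Single Solves).**

(a) *Every basis has weights, independent of the MDP, for which one solve has factor $K$.*

(b) *For all $K\ge2$, $\alpha\in(0,1)$, and $R<K-1$, there is an instance with $K$ basis functions and the following property. If $J$ is the unique optimal solution for some $c$, or a basic optimal solution for some $c>0$, then its greedy policy has loss greater than $R\alpha\delta/(1-\alpha)$.*

*Proof of Theorem 3.* (a) The convex hull $C$ of the rows of $\Phi$ has dimension $K-1$. Choose $c$ whose mean row is the centroid $\bar v$ of $C$. The Minkowski–Radon theorem (see Grünbaum 1963) states that, for each $v\in C$, there is $v'\in C$ with $\bar v=v/K+(1-1/K)v'$. Hence $\max f\le K\,c^\top f$ for all $f\in V_+$. Apply Lemma 1.

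(b) Let $n=K-1$. The types are $0,1,\dots,n$ and $*$. A member of $V$ takes arbitrary values $r_0,\dots,r_n$ at the numbered types and the value $\bar r=(r_1+\dots+r_n)/n$ at $*$.

Each type has an absorbing sink with zero cost. A probe of type $*$ leads to the sink of that type at cost $-(1-\alpha)$. There are also states $x_0,\dots,x_n$, where $x_i$ has type $i$ and $x_0$ is the initial state. At each $x_i$, the controller may move to the sink of type $0$ at cost $\theta\in(0,\alpha n)$, or to any $x_l$ with $l\ge1$ at cost $\alpha n$. The optimal values are $0$, $-(1-\alpha)$, and $\theta$, respectively. Thus $\delta\le1+\theta/(1-\alpha)$.

The sinks and the probe impose $r\le0$ and $\bar r\le-1$. This polyhedron is the convex hull of the vectors $-ne_l$, $1\le l\le n$, plus the nonpositive orthant. Each vector $-ne_l$ satisfies all remaining constraints. One of them is therefore optimal for every $c$, and they are the only possible basic optima when $c>0$.

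Under $-ne_l$, moving to $x_l$ has look-ahead cost zero, while every other action has positive look-ahead cost. The greedy policy thus moves to $x_l$ forever and loses $\alpha n/(1-\alpha)-\theta$. Take $\theta$ small. ∎

The fixed point of DIA does not have even the guarantee in part (a). We use only two properties of that method: its policy follows the target policy at states without dual mass, and at a fixed point its weights equal the occupancy measure of its policy.

**Proposition 1 (DIA with a Uniform Target).** *Let $n\ge2$, and consider the basis $\{1,y\}$ on $\mathcal Y=\{0,\dots,n\}$. There is an instance on which, for all smoothing parameters, DIA with the uniform target policy has a unique fixed point, and the resulting greedy policy loses at least $\frac{n-1}{2}\cdot\frac{\alpha\delta}{1-\alpha}$, with $\delta>0$.*

*Proof of Proposition 1.* Let $\theta=\alpha(1-\alpha)/2$. Each type has an absorbing sink with cost $2\theta$ and a probe leading to that sink. The probe costs $0$ for type $0$ and $-(1-\alpha)$ for the other types. There are also an initial state $x_0$ of type $0$ and a state $x_1$ of type $n$. At each of these two states, $n$ actions lead to the sink of type $0$ at cost $2\theta$, and one action leads to $x_1$ at cost $\alpha n+\theta$.

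Outside the probes, $J^*=\alpha$. At the probes, $J^*$ equals $\alpha^2$ or $\alpha^2-(1-\alpha)$. Hence $0<\delta\le1+\alpha\le2$.

The probe constraints are $J(0)\le0$ and $J(y)\le-1$ for $y\ge1$. Their vertices are the functions $-y$ and $-1$, and both satisfy all other constraints strictly. For every $c$, one of the two is optimal, so all dual mass lies on the probes. The DIA policy is therefore the uniform policy, and its occupancy measure is the unique fixed point.

This policy reaches $x_1$ with probability $1/(n+1)$, so the mean type $\bar y$ under its occupancy lies in $(0,1)$. The objective equals $(1-\bar y)J(0)+\bar yJ(1)$, whose unique maximizer is $J(y)=-y$. The greedy policy compares look-ahead costs $\theta$ and $2\theta$ and moves to $x_1$ forever. It loses $(\alpha n-\theta)/(1-\alpha)\ge\alpha(n-1)/(1-\alpha)$. ∎

## 5. Evaluation for Specific Bases

We now evaluate (1) in the worst case over bases (Section 5.1) and for polynomial bases (Section 5.2). All constants are independent of $\alpha$.

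### 5.1. General Bases

**Theorem 4 (Worst-Case Factor).**

(a) *Every basis has $R_Q\le9\sqrt K$ for $Q\ge36K\ln(4K)$.*

(b) *For integers $s\ge1$ and $K\ge16$, some basis with at most $K$ functions has $R_Q\ge\sqrt K/(56(2s+7))$ for all $Q\le K^s$.*

(c) *For all $K\ge2$ and $Q\ge1$, some basis with at most $K$ functions has $R_Q=\Omega\big(\sqrt{K/\ln(KQ)}\big)$. Hence a constant factor on all bases requires $e^{\Omega(K)}$ queries.*

*Proof of Theorem 4.* (a) Barvinok (2014, Lemma 3.1) shows that every compact $C\subset\mathbb R^K$ has a subset $Z$ of at most $4K$ points with $\max_C|f|\le3\sqrt K\max_Z|f|$ for all linear $f$. Applied to the rows of $\Phi$, this gives $\Lambda_{4K}\le3\sqrt K$. Use Theorem 1.

For the other two parts, the types are words of length $n$ over an alphabet of size $q$. Let $V$ be spanned by the $nq$ indicators that a given position carries a given letter. For a word $v$, the number $f_v(y)$ of positions at which $y$ agrees with $v$ defines a member of $V_+$. A basis of dimension below $K$ only decreases $m_Q$, so we may apply Theorem 2 with $K$.

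(b) We use the polynomial designs of Nisan and Wigderson (1994). Here $m_Q\le K^{2s+7}$. Let $k=4(2s+7)$, and choose a prime $q\in[\sqrt K/2,\sqrt K]$. If $k\ge q$, the bound $R_Q\ge1/4$ suffices.

Otherwise, let $n=q$, and let the types be the value tables of the polynomials over $\mathbb F_q$ of degree at most $k$. Since $q\ge K^{1/4}$, there are $q^{k+1}>m_Q$ types. Any set of at most $m_Q$ types therefore omits some $v$. On that set $f_v\le k$, whereas $f_v(v)=q$. Thus $\Lambda_{m_Q}\ge q/k$, and Theorem 2 applies.

(c) Let $l=\lceil\log_2m_Q\rceil+1$ and $q=\lfloor\sqrt{K/l}\rfloor$. If $q<2$, the bound $R_Q\ge1/4$ again suffices. Otherwise, take all words of length $n=ql$. For a fixed $y$ and a uniform $v$,
$$
\Pr[f_v(y)\ge6l]\le\binom n{6l}q^{-6l}\le(e/6)^{6l}<1/m_Q.
$$
For any set of at most $m_Q$ types, some $f_v$ is therefore less than $6l$ on the whole set. Hence $\Lambda_{m_Q}\ge n/(6l)=q/6$. Since $l=O(\ln(KQ))$, the claim follows. ∎

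### 5.2. Polynomial Bases

Polynomials are the standard bases in queueing and scheduling applications. Let $\mathcal Y=\prod_{i=1}^n\{0,\dots,L_i\}$, where $n\ge2$ and $L_i\ge1$. Let $V$ consist of the polynomials of total degree at most $d\ge1$.

**Theorem 5 (Polynomial Bases).** *There is a constant $C_d$, depending only on $d$, such that for $n^{C_d}\le Q\le2^n$,*
$$
\frac1{C_d}\Big(\frac n{\ln Q}\Big)^{\lfloor d/2\rfloor}\le R_Q\le C_d\Big(\frac n{\ln Q}\Big)^{\lfloor d/2\rfloor}.
$$
*With probability at least $1/2$, Algorithm 1 with uniformly sampled anchors attains the upper bound on all instances simultaneously.*

*Proof of Theorem 5.* Put $k=\lfloor d/2\rfloor$, and rescale each coordinate so that its grid has endpoints $-1$ and $1$.

*Lower bound.* Fix a set $\mathcal Z$ of at most $m$ types, and draw $v$ uniformly from $\{-1,1\}^n$. By Hoeffding's inequality and a union bound, some $v$ has $(v^\top z)^2\le2n\ln(4m)$ for all $z\in\mathcal Z$. The function $f(y)=(v^\top y)^{2k}$ belongs to $V_+$, and $f(v)=n^{2k}$. Hence
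$$
\Lambda_m\ge\Big(\frac n{2\ln(4m)}\Big)^k.
$$
Since $K\le(n+1)^d$, we have $m_Q\le Q^2$ when $C_d$ is large. Theorem 2 gives the lower bound.

*Upper bound.* Let $m=\lfloor\sqrt Q\rfloor$, and let $\rho$ be uniform on $\mathcal Y$. Fix $f\in V_+$ with $\max f=f(y^*)=1$. We bound from below the probability that $f$ is large.

For each coordinate $i$, take an orthonormal basis $(\pi_j)$ of the polynomials of degree at most $d$ under the uniform measure on its grid. Set $\kappa_i=\sum_j\pi_j(y_i^*)\pi_j$. Then $\mathbb E[\kappa_i\pi]=\pi(y_i^*)$ for every such polynomial $\pi$, and in particular $\mathbb E\kappa_i=1$.

There is a constant $B\ge1$, depending only on $d$, with $|\kappa_i-1|\le B$ on the grid. Indeed, as $L_i\to\infty$, the Gram matrix of the monomials converges to a positive definite matrix. This bounds $\kappa_i$ for all large grids, and only finitely many grids remain.

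Define
$$
H_s(y)=\prod_{i=1}^n\big[1+s(\kappa_i(y_i)-1)\big],\qquad\psi(s)=\mathbb E_\rho[fH_s].
$$
Each monomial of $f$ involves at most $d$ coordinates, and each other coordinate contributes a factor of one to the expectation. Thus $\psi$ is a polynomial of degree at most $d$, and $\psi(1)=f(y^*)=1$. For $|s|\le1/B$, the function $H_s$ is a probability density with respect to $\rho$, so $\psi(s)\ge0$.

Let $s_0=B^{-1}\sqrt{\ln m/(2n)}\le1/B$ and $A=\max_{|s|\le s_0}\psi(s)$. We use Chebyshev's growth bound: a polynomial of degree at most $j$ that is bounded in absolute value by one on $[-a,a]$ is bounded by $(2b/a)^j$ on $[-b,b]$, for $b\ge a$.

The even polynomial $\psi(s)+\psi(-s)$ has degree at most $2k$. By nonnegativity, it dominates $\psi$ on $[-1/B,1/B]$. On that interval, therefore,
$$
0\le\psi\le2A\Big(\frac2{Bs_0}\Big)^{2k}=2A\Big(\frac{8n}{\ln m}\Big)^k.
$$
A second application of the growth bound, together with $\psi(1)=1$, gives
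$$
A\ge\frac2t,\qquad\text{where}\quad t=4(2B)^d\Big(\frac{8n}{\ln m}\Big)^k.
$$

Choose $s$ attaining $A$. Since $f\le1$, the event $E=\{f>1/t\}$ has probability at least $1/t$ under the density $H_s$. Moreover, $\mathbb E_\rho H_s^2\le(1+s_0^2B^2)^n\le\sqrt m$. The Cauchy–Schwarz inequality gives $\rho(E)\ge1/(t^2\sqrt m)$.

Lemma 2 now applies with $p=1/(2t^2\sqrt m)$. Both $K$ and $t$ are bounded by powers of $n$ that depend only on $d$. For large $C_d$, it follows that $m(p)\le m$ and $9m\ln m\le Q$. Thus $m$ uniform anchors have $\Lambda(\mathcal Z)\le t$ with probability at least $1/2$, and Theorem 1 gives factor $3t$. ∎

**Remark 2 (The Role of Nonnegativity).** The function $(v^\top y)^d$ shows that the two-sided constant of Lattimore et al. (2020) is at least $(n/(2\ln(4m)))^{d/2}$. For odd $d$, this exceeds our rate by a factor of order $\sqrt{n/\ln m}$. The gain arises because feasible ALP solutions lie below $J^*$. For $d=1$, reflection through the center of the grid gives $\max f\le2\,\mathbb E_\rho f$ on $V_+$. One solve with weights uniform over the types then has factor $2$ in every dimension. □

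## 6. Conclusion

We determined, for every basis, the worst-case policy loss attainable when state-relevance weights are selected without greedy-action calculations. It is governed by a one-sided norming constant and is attained by averaging ALP solutions for weights supported on a fixed set of anchors. The resulting factor is bounded for affine bases on grids, grows as $(n/\log Q)^{\lfloor d/2\rfloor}$ for polynomials of degree $d$, and is $\Theta(\sqrt K)$ for the worst basis under polynomial budgets. A single solve can guarantee only order $K$.

These are worst-case statements, and they do not exclude the gains that Li et al. (2026) observe on particular instances. Our hard instances have many actions and several states per feature vector, and they treat the solver as a black box. It remains open whether the same characterization holds for small action sets when only solves are allowed. Other open problems are to narrow the polynomial gap between the budgets in (1) and to determine the worst-case factor for fewer than $K$ solves.
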